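\documentclass{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\def\R{\mathbb R}\def\Ex{\mathbb E}\def\T{^\top}
\def\Ab{{\mathsf A}}\def\Bb{{\mathsf B}}\def\Db{{\mathsf D}}\def\Eb{{\mathsf E}}
\def\Ib{{\mathsf I}}\def\Jb{{\mathsf J}}\def\Mb{{\mathsf M}}\def\Ob{{\mathsf O}}
\def\Pb{{\mathsf P}}\def\Qb{{\mathsf Q}}\def\Rb{{\mathsf R}}\def\Tb{{\mathsf T}}
\def\Ub{{\mathsf U}}\def\Wb{{\mathsf W}}\def\Xb{{\mathsf X}}\def\Yb{{\mathsf Y}}
\def\Zb{{\mathsf Z}}
\def\x{\mathbf x}\def\u{\mathbf u}\def\e{\mathbf e}\def\o{\mathbf o}\def\one{\mathbf 1}
\def\cH{\mathcal H}\def\hH{\widehat{\mathcal H}}
\def\Hp{\mathcal H_{\rm par}}\def\Hs{\mathcal H_{\rm ser}}
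\def\cS{\mathcal S}\def\cD{\mathcal D}\def\SPN{\mathcal{SPN}}
\def\eps{\varepsilon}
\def\du#1#2{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\aut}{aut}

\title{The exact limit of doubly nonnegative bounds\\ for random sparse standard quadratic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse standard quadratic optimization problem asks for the minimum of a quadratic form over those points of the standard simplex in $\R^n$ that have at most $\rho$ nonzero entries. Bomze, Peng, Qiu and Y{\i}ld{\i}r{\i}m found their doubly nonnegative (DNN) relaxations of this problem to be exact on most random convex instances with $n\le 50$. We determine the asymptotic value of these relaxations on orthogonally invariant instances. If $\rho/\sqrt n\to c$, the ratio of the bound to the optimum converges to an explicit function of $c$, given by a min--max formula in three scalars. For the eigenvalue law of their experiments, this function decreases strictly from one to zero. For finite $c$, the limit does not change if the binary variables are replaced by one trace inequality, or if all valid cuts on up to $\sqrt n/\log^2 n$ indices are added. The same function gives the sharp threshold at which a random copositive matrix ceases to be the sum of a positive semidefinite and a nonnegative matrix. It also gives the asymptotic DNN bound for random nonconvex problems without a sparsity constraint. The proof places both cones in one Hilbert space of series--parallel graphs, solves the limit problem there, and restores exact feasibility by concentration of measure.
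\end{abstract}

\noindent\textbf{\textit{Keywords---}} Standard quadratic optimization, cardinality constraint, doubly nonnegative relaxation, random instances, free probability

\medskip
\noindent\textbf{AMS Subject Classification:} 90C20, 90C22, 60B20, 46L54

\section{The problem --- background and motivation}

A sparse standard quadratic optimization problem (sparse StQP) has the form
\[
\ell_\rho(\Qb):=\min\{\x\T\Qb\x:\x\in F_\rho\},\qquad
F_\rho:=\{\x\in\R^n_+:\e\T\x=1,\ \|\x\|_0\le\rho\}.
\]
It models, for instance, the choice of a minimum-variance portfolio with at most $\rho$ assets, and it is NP-hard even when the objective is convex. Bomze, Peng, Qiu and Y{\i}ld{\i}r{\i}m~\cite{BPQY24} derived two doubly nonnegative (DNN) relaxations of this problem. Their convex test instances are
\begin{equation}\label{gen}
\Qb=(\Ib-\e\bar\x\T)\,\Rb\,(\Ib-\bar\x\e\T),
\end{equation}
where $\bar\x\in F_n$ has more than $\rho$ nonzero entries and $\Rb$ is random, with eigenvalues uniformly distributed in $(0,3)$. For $n\in\{25,50\}$ the bounds were exact on most instances that could be solved, and the stronger relaxation was hardly better than the weaker one. The authors asked when the relaxations are exact and how they can be strengthened.

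We compute the limit of these bounds as $n$ grows. Let the eigenvectors of $\Rb$ be Haar distributed, and let its eigenvalues have the limit law $\pi$, with mean $m$. For $t\in\R$ and a standard normal variable $G$, put
\begin{equation}\label{scalars}
g_t(G):=\frac{(G-t)_+}{\Ex(G-t)_+}-1,\qquad q_t:=\Ex\,g_t(G)^2,\qquad d_t:=\Ex\,Gg_t(G),\qquad b_t:=\sqrt{q_t-d_t^2}\,.
\end{equation}
Let $\pi_\sigma$ be the free convolution of $\pi$ with the centred semicircle law of variance $\sigma^2$. For $c>0$, define
\begin{equation}\label{Psi}
\Psi(c):=\inf_{t\in\R}\ \sup_{\sigma\ge0,\ \theta\in\R}
\left\{\theta+c\,b_t\,\sigma-\sqrt{(1+c^2q_t)\int(\theta-\lambda)_+^2\,d\pi_\sigma(\lambda)}\right\}.
\end{equation}
Our main result says that, for a well-spread $\bar\x$ and $\rho/\sqrt n\to c$, both relaxations certify exactly the fraction $\Psi(c)/m$ of the optimal value in the limit.

\subsection{Related literature and contributions}

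Exactness conditions are known for the DNN relaxation of the StQP without a sparsity constraint~\cite{GY}, and for several classical relaxations of the sparse problem~\cite{BPQY23}. Very small numerical gaps for cardinality-constrained problems are also reported in~\cite{HNTW,WZ}. Chen~\cite{Chen} proved that the DNN relaxation of the StQP is exact with high probability for several ensembles with independent entries, whose optimal solutions have very small support.

Two earlier analyses are closest to ours. Hajek, Wu and Xu~\cite{HWX} studied the maximum of a Gaussian linear form over DNN matrices with given trace and given sum of entries. They determined it up to constant factors, using feasible points that are entrywise functions of the data. Bandeira, Kunisky and Wein~\cite{BKW} showed that the DNN relaxation of nonnegative principal component analysis, although exact in small experiments, tends to the trivial eigenvalue bound. Their feasible point is built from a spectral function of the data, and their result corresponds to $c=\infty$ here. The scale $\sqrt n$ is also known from semidefinite relaxations of sparse principal component analysis~\cite{KNV}. These works do not identify the limit for $0<c<\infty$. We obtain it by alternating entrywise and spectral functions indefinitely.

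Several ingredients come from elsewhere. Nonlinear entrywise functions of a random matrix are known to create a free semicircular component~\cite{CS,SW}. Expansions in matrices indexed by graphs are developed in~\cite{AMP,JP,Male}, and we use a norm bound from~\cite{AMP}. The recursion in Section~\ref{sec:solve} removes the linear part at every step, as orthogonal approximate message passing does~\cite{MP}.

The paper makes the following contributions:
\begin{itemize}
\item[(i)] We find the limit of both DNN bounds of~\cite{BPQY24} for $\rho=o(n)$. They are asymptotically tight if and only if $\rho=o(\sqrt n)$ (Theorem~\ref{thm:main}).
\item[(ii)] We show that a smaller relaxation, of order $n$, has the same limit. For $\rho=O(\sqrt n)$, cuts on up to $\sqrt n/\log^2n$ indices do not improve it (Theorem~\ref{thm:main}).
\item[(iii)] We locate the sharp threshold at which random copositive matrices become exceptional, and we find the asymptotic DNN bound for random nonconvex StQPs (Theorem~\ref{thm:spn}).
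\item[(iv)] We prove a splitting lemma that turns feasibility in mean square into exact feasibility for both cones (Lemma~\ref{lem:split}). No sharp estimate of extreme eigenvalues is then needed.
\end{itemize}

\subsection{Notation and outline of the paper}

We write $\cS^n$ for the real symmetric matrices of order $n$ and $\e$ for the all-ones vector, and we put $\Eb=\e\e\T$ and $\Jb=\Ib-\Eb/n$. For matrices, $\ge$ is the entrywise order and $\succeq$ the semidefinite order. The DNN cone is $\cD_n=\{\Xb\succeq\Ob:\Xb\ge\Ob\}$. Its dual $\SPN_n$ consists of the sums of a positive semidefinite and a nonnegative matrix. A copositive matrix outside $\SPN_n$ is called \emph{exceptional}.

The trace inner product is $\du\Ab\Bb$, the operator norm is $\|\Ab\|$, and the Frobenius norm is $\|\Ab\|_F$. Distances between matrices are measured in the normalized norm
\[
|\Ab|:=\|\Ab\|_F/\sqrt n\,.
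\]
Limits of random quantities are limits in probability as $n\to\infty$, and \emph{whp} means with probability tending to one.

Section~\ref{sec:model} describes the relaxations and the random model. Section~\ref{sec:space} constructs the limit space, and Section~\ref{sec:solve} solves the limit problem. Section~\ref{sec:round} returns to exactly feasible matrices. The main theorems follow in Section~\ref{sec:main}, and Section~\ref{sec:concl} lists what remains open.

\section{The relaxations and the random instances}\label{sec:model}

In this section, we define four lower bounds, specify the law of $\Rb$, and compute the optimal value with which the bounds will be compared.

\subsection{Four lower bounds}

The relaxations of~\cite{BPQY24} lift the pairs $(\x,\u)\in F_n\times\{0,1\}^n$ with $\x\le\u$ and $\e\T\u=\rho$. In their reduced form, both minimize $\du\Qb\Xb$ subject to
\[
\begin{pmatrix}1&\x\T&\u\T\\ \x&\Xb&\Zb\\ \u&\Zb\T&\Ub\end{pmatrix}\succeq\Ob,\qquad
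\e\T\x=\du\Eb\Xb=1,\quad \e\T\u=\rho,\quad \du\Eb\Ub=\rho^2,\quad \diag(\Ub)=\u,
\]
\[
\Xb\ge\Ob,\qquad \x\e\T-\Zb\ge\Ob,\qquad \Eb-\e\u\T-\u\e\T+\Ub\ge\Ob.
\]
The relaxation (D1B), with value $\nu_1$, adds
\[
\Zb-\Xb\ge\Ob,\qquad \Xb-\Zb-\Zb\T+\Ub\ge\Ob,\qquad \Zb\T-\e\x\T+\e\u\T-\Ub\ge\Ob.
\]
The relaxation (D2B), with value $\nu_2$, instead adds $\diag(\Zb)=\x$, $\u\e\T-\Ub\ge\Ob$ and nonnegativity of the lifted matrix. It is shown in~\cite{BPQY24} that $\nu_2\le\nu_1$.

We also consider a stronger and a weaker bound. A \emph{cut on $T\subseteq\{1,\dots,n\}$} is a linear inequality that holds at the rank-one lifts of all feasible pairs and involves only variables whose indices all lie in $T$. Let $\nu_+$ be the value of (D1B) with all cuts on all sets of at most $\sqrt n/\log^2n$ indices. Let
\[
\nu_-:=\min\{\du\Qb\Xb:\Xb\in\cD_n,\ \du\Eb\Xb=1,\ \tr\Xb\ge1/\rho\}.
\]
In (D2B), a principal minor of order two gives $x_i^2\le X_{ii}u_i$. Hence $1\le\rho\tr\Xb$ by the Cauchy--Schwarz inequality, and
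\begin{equation}\label{chain}
\nu_-\le\nu_2\le\nu_1\le\nu_+\le\ell_\rho(\Qb).
\end{equation}

\subsection{The random model and its optimal value}

Throughout, $\pi$ is a probability measure without atoms whose support is a compact interval $[a,\bar a]$. Its mean is $m$ and its variance is $s^2$. We make the following standing assumption.
\begin{quote}
The law of $\Rb\in\cS^n$ is invariant under orthogonal conjugation. Its empirical eigenvalue distribution tends to $\pi$, and its extreme eigenvalues tend to $a$ and $\bar a$.
\end{quote}
This holds for independent eigenvalues with law $\pi$ and Haar eigenvectors. The text of~\cite{BPQY24} specifies only the eigenvalues, so the Haar law is our choice.

Let $\Wb\in\cS^n$ have density proportional to $\exp(-n\|\Wb\|_F^2/4)$. The variables $w_{ij}=\sqrt n\,W_{ij}$, $i<j$, are independent and standard normal. If $F$ is real-valued and $L$-Lipschitz in the Frobenius norm, Gaussian concentration~\cite{BLM} gives
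\begin{equation}\label{conc}
\Pr\{|F(\Wb)-\Ex F(\Wb)|>\eta\}\le2\exp\big(-n\eta^2/(4L^2)\big).
\end{equation}
Call a random matrix $\Pb=\Pb_n(\Wb)\in\cS^n$ \emph{regular} if the maps $\Pb_n$ commute with simultaneous permutations of rows and columns, and are Lipschitz in the Frobenius norm with a constant independent of $n$. The spectral function $f(\Wb)$ is regular for every Lipschitz $f$. Projection onto a permutation-invariant closed convex set preserves regularity.

Let $\varphi$ be the quantile function of $\pi$ composed with the distribution function of the standard semicircle law. It is continuous, and constant on each side of $[-2,2]$. We couple $\Rb$ and $\Wb$ so that they have the same ordered eigenvectors.

\begin{lemma}\label{lem:basic}
Let $\eta>0$.
\begin{itemize}
\item[(i)] There is a bounded Lipschitz function $\tilde\varphi$ with $\sup|\tilde\varphi-\varphi|\le\eta$ such that $\tilde\Rb:=\tilde\varphi(\Wb)$ satisfies $\|\Rb-\tilde\Rb\|\le\eta$ whp.
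\item[(ii)] If $\Pb$ is regular, there is $\delta>0$ such that whp all principal submatrices of $\Pb-\Ex\Pb$ of order at most $\delta n$ have norm at most $\eta$. The same conclusion holds for $\Rb-m\Ib$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The empirical quantile functions of $\Rb$ are monotone and converge pointwise on $[0,1]$ to a continuous function, so they converge uniformly. With Wigner's semicircle law this gives $\|\Rb-\varphi(\Wb)\|\to0$. Now approximate $\varphi$ uniformly within $\eta/2$.

(ii) The unit sphere of $\R^k$ has a $\frac14$-net of at most $9^k$ points, and the norm of $\Ab\in\cS^k$ is at most twice the maximum of $|\u\T\Ab\u|$ over this net. Take $k=\lfloor\delta n\rfloor$ and apply~\eqref{conc} to the resulting $\binom nk9^k$ quadratic forms. The union bound tends to zero if $\delta$ is small. The last claim follows from (i), since $\Ex\tilde\Rb$ is a multiple of $\Ib$ whose coefficient has a limit within $\eta$ of $m$.
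\end{proof}

\begin{proposition}\label{prop:opt}
Suppose that $m>0$.
\begin{itemize}
\item[(i)] If $\Qb$ is given by~\eqref{gen} and $\rho\|\bar\x\|^2\to0$, then $\rho\,\ell_\rho(\Qb)\to m$.
\item[(ii)] There is a constant $C$ such that $|\ell_n(\Rb)|\le C/n$ whp.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Since $\|\bar\x\|^2\ge1/n$, we have $\rho=o(n)$. The minimum of $\|\x\|^2$ on $F_\rho$ is $1/\rho$, so $\|\bar\x\|=o(\|\x\|)$ there. By Lemma~\ref{lem:basic}(ii), $\x\T\Qb\x=(\x-\bar\x)\T\Rb(\x-\bar\x)=(m+o(1))\|\x\|^2$ uniformly on $F_\rho$.

(ii) The point $\e/n$ gives the upper bound. Take $\delta$ from Lemma~\ref{lem:basic}(ii) with $\eta=m/2$. Write $\x\in F_n$ as $\x'+\x''$, where $\x'$ keeps the entries larger than $1/(\delta n)$. Then $\|\x'\|_0\le\delta n$ and $\|\x''\|^2\le1/(\delta n)$, so
\[
\x\T\Rb\x\ge\tfrac m2\|\x'\|^2-2\|\Rb\|\,\|\x'\|\,\|\x''\|-\|\Rb\|\,\|\x''\|^2\ge-C/n.\qedhere
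\]
\end{proof}

\section{One Hilbert space with two cones}\label{sec:space}

In this section, we construct a space that describes the matrices obtained from $\Wb$ by ordinary and entrywise products. Each of its elements has both a spectral distribution and a distribution of entries.

\subsection{Series--parallel graphs and their matrices}

A \emph{shape} is a multigraph with an ordered pair of terminals, built from the single edge $\omega$ by two operations. The series composition $\alpha\otimes\beta$ identifies the second terminal of $\alpha$ with the first terminal of $\beta$. The parallel composition $\alpha\parallel\beta$ identifies the corresponding terminals. Shapes are taken up to isomorphisms that fix the terminals, and $\alpha^*$ is $\alpha$ with its terminals exchanged.

We use the following elementary facts, all immediate by induction.
\begin{itemize}
\item A shape other than $\omega$ is either a series or a parallel composition, and not both. Every shape factors uniquely as an ordered series composition of non-series shapes. It also factors uniquely as an unordered parallel composition of non-parallel shapes.
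\item The nonterminal vertices that lie on every path between the terminals are the junctions of the series factorization.
\item Deleting one terminal leaves a connected graph. In a series shape the terminals are not adjacent, and deleting both leaves a connected graph.
\end{itemize}

Let $\alpha$ have $N$ vertices, and let $k_{vv'}$ be the number of edges between $v$ and $v'$. Let $H_k$ be the monic Hermite polynomials, so that $\Ex H_k(G)H_l(G)$ is $k!$ for $k=l$ and zero otherwise. Define the $n\times n$ matrix $\Mb_\alpha$ by
\[
(\Mb_\alpha)_{ij}:=n^{-(N-1)/2}\sum_\phi\ \prod_{\{v,v'\}}H_{k_{vv'}}(w_{\phi(v)\phi(v')}).
\]
The sum runs over all injective labellings $\phi$ of the vertices by $\{1,\dots,n\}$ that send the terminals to $i$ and $j$. Thus $\Mb_\alpha$ has zero diagonal, $\Mb_{\alpha^*}=\Mb_\alpha\T$, and $|\Mb_\omega-\Wb|\to0$. We denote the empty series composition by $\one$ and put $\Mb_\one=\Ib$.

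The norm bound for graph matrices~\cite{AMP} (see~\cite{GJJPR} for its use with Hermite labels) states the following. For a fixed multigraph on $N$ vertices, none of them isolated, the unnormalized matrix has norm at most $n^{(N-N_0)/2}(\log n)^{O(1)}$ whp. Here $N_0$ is the least number of vertices, terminals allowed, that meet every path between the terminals. For a shape $N_0=1$, and so
\begin{equation}\label{norm}
\|\Mb_\alpha\|\le(\log n)^{C_\alpha}\quad\text{whp}.
\end{equation}

Let $\aut(\alpha)$ be the number of vertex automorphisms fixing the terminals, multiplied by $\prod k_{vv'}!$. On formal linear combinations, define an inner product by declaring $\one$ and all shapes to be orthogonal, with $\du\one\one=1$ and $\du\alpha\alpha=\aut(\alpha)$.

Our first lemma describes ordinary products.

\begin{lemma}\label{lem:product}
Let $\alpha,\beta_1,\dots,\beta_k$ be non-series shapes and let $\beta=\beta_1\otimes\dots\otimes\beta_k$. Then
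\[
\Ex\,\big|\Mb_\alpha\Mb_\beta-\Mb_{\alpha\otimes\beta}-\du{\alpha^*}{\beta_1}\Mb_{\beta_2\otimes\dots\otimes\beta_k}\big|^2=O(1/n).
\]
\end{lemma}

\begin{proof}
Let $\alpha\otimes\beta$ have $N$ vertices, with $\alpha$ running from $v_1$ to $v_2$ and $\beta$ from $v_2$ to $v_3$. The product $\Mb_\alpha\Mb_\beta$ is $n^{-(N-1)/2}$ times a sum over labellings that are injective on each factor. Group these by the pairs of vertices that receive the same label. On edges common to both factors, expand
\[
H_pH_q=\sum_i i!\binom pi\binom qiH_{p+q-2i}.
\]
We obtain finitely many terms, each a sum over the injective labellings of a multigraph $\gamma$ whose terminals $v_1,v_3$ may coincide.

Suppose that $j$ pairs were identified and that $\gamma$ has $l$ isolated nonterminal vertices. Summing over the labels of these $l$ vertices gives a factor of at most $n^l$. By orthogonality of Hermite polynomials, the expectation of $|\cdot|^2$ for this term is
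\[
O\big(n^{-N}\,n^{2l}\,n^{N-j-l}\big)=O(n^{l-j}).
\]

Let $K$ be the set of the $j+1$ vertices that belong to both factors, and let $K_0$ be the set of isolated nonterminal vertices. A vertex outside $K$ keeps its edges, so $K_0\subseteq K$. At a vertex of $K_0$, the edges of $\alpha$ and of $\beta$ coincide, with multiplicities. In particular, its neighbours in either factor lie in $K$. Since $v_2\in K$, every path from $v_2$ to $v_1$ in $\alpha$ meets $K\setminus K_0$, and so does every path from $v_2$ to $v_3$ in $\beta$. Hence $l\le j$. The terms with $l<j$ belong to the error.

Let $l=j$, so that $K\setminus K_0=\{v\}$. As $\alpha$ is not a series shape, $v\in\{v_1,v_2\}$. The set $K_0$ is a union of components of the connected graph $\alpha-v$.

If $v=v_2$, then $\alpha-v$ contains $v_1\notin K_0$. So $K_0$ is empty, and the term is $\Mb_{\alpha\otimes\beta}$.

If $v=v_1$, then $v_2\in K_0$, so $K_0$ is the whole vertex set of $\alpha-v_1$. In $\beta$, the vertex $v$ lies on every path between the terminals, so it is the second terminal of some $\beta_i$. Moreover, $K_0$ is the component of $v_2$ in $\beta-v$. The identification is therefore an isomorphism from $\alpha^*$ to $\beta_1\otimes\dots\otimes\beta_i$, which forces $i=1$. Cancelling all these edges produces the factor $\prod k_{vv'}!$. Together, these terms give $(1+O(1/n))\du{\alpha^*}{\beta_1}\Mb_{\beta_2\otimes\dots\otimes\beta_k}$.
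\end{proof}

Our second lemma describes the entries $\xi_\alpha:=\sqrt n\,(\Mb_\alpha)_{12}$. The \emph{Wick product} of $k$ jointly Gaussian variables is their product minus its projection onto the polynomials of degree less than $k$; see~\cite{Janson}.

\begin{lemma}\label{lem:entries}
The variables $\xi_\alpha$ with non-parallel $\alpha$ converge in all joint moments to a centred Gaussian family with covariances $\du\alpha\beta$. Let $\alpha=\alpha_1\parallel\dots\parallel\alpha_k$ have non-parallel factors, and let $P$ be the polynomial that gives the Wick product of the corresponding limit variables. Then $\Ex\,(\xi_\alpha-P(\xi_{\alpha_1},\dots,\xi_{\alpha_k}))^2\to0$.
\end{lemma}

\begin{proof}
The variable $\xi_\omega=w_{12}$ is independent of the variables of series shapes. Consider a mixed moment of series shapes with $N$ nonterminal vertices in total. It is $n^{-N/2}$ times a sum over labellings. A summand vanishes unless each nonterminal label occurs in at least two factors. In the limit, only those labellings count in which each such label occurs in exactly two. These two factors must have the same edges at that label, with the same multiplicities. Since their nonterminal vertices form connected graphs, the two labelled factors coincide. The limit is thus the sum, over all pairings of the factors, of the products of their inner products. This is the Gaussian moment formula.

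For the second claim, note that $\xi_\alpha$ is orthogonal to all polynomials of lower degree in the $w_{ij}$. It is also orthogonal to those terms of $\prod_i\xi_{\alpha_i}$ in which two nonterminal labels coincide, because they use fewer labels. The remaining terms add up to $\xi_\alpha$, up to lower degree. Hence $\Ex\,\xi_\alpha P=\Ex\,\xi_\alpha^2$. If $\alpha$ consists of $k_\beta$ copies of each non-parallel shape $\beta$, then both $\Ex\,\xi_\alpha^2$ and $\Ex P^2$ tend to
\begin{equation}\label{autpar}
\aut(\alpha)=\prod_\beta k_\beta!\,\aut(\beta)^{k_\beta}.
\end{equation}
The claim follows by expanding the square.
\end{proof}

\subsection{The spectral order and the entrywise order}

Complete the real span of the shapes, and let $\cH$ be the subspace of elements with $h^*=h$. Put $\hH=\R\one\oplus\cH$. We have the orthogonal decomposition
\begin{equation}\label{decomp}
\cH=\Hp\oplus\Hs,
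\end{equation}
where $\Hp$ comes from the parallel shapes, and $\Hs$ from $\omega$ and the series shapes. The two factorizations of shapes give two interpretations of these spaces.

\paragraph{Elements as operators.}
Since $\aut$ is multiplicative under $\otimes$, the closed span of $\one$ and all shapes is the full Fock space over the non-series shapes. Let a non-series shape $\alpha$ act on it by
\begin{equation}\label{fock}
\beta_1\otimes\dots\otimes\beta_k\ \mapsto\ \alpha\otimes\beta_1\otimes\dots\otimes\beta_k+\du{\alpha^*}{\beta_1}\,\beta_2\otimes\dots\otimes\beta_k,\qquad \one\mapsto\alpha.
\end{equation}
After complexification, this is Voiculescu's free Gaussian construction~\cite{VDN}. It identifies the Fock space with the $L^2$-space of a von Neumann algebra with unit $\one$, adjoint $*$ and faithful trace $\tau(h)=\du\one h$. Orthonormal self-adjoint elements of the closed span of the non-series shapes are free standard semicircular variables. We write $h\succeq0$ if $h\in\hH$ is positive as an operator. These elements form a closed self-dual cone, and the projection of $h$ onto it is the positive part $h_+$.

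Put $r:=\varphi(\omega)$, which has spectral law $\pi$. For a unit vector $S\in\Hp$, let $\mathcal F(S)\subseteq\hH$ be the closure of the self-adjoint real polynomials in $\omega$ and $S$. We need two properties.
\begin{itemize}
\item[(A)] $S$ is standard semicircular and free from $\omega$. Hence $-2\one\preceq S\preceq2\one$, and $r-\sigma S$ has law $\pi_\sigma$. For another unit vector $S'\in\Hp$, substituting $S'$ for $S$ is an isometry $\mathcal F(S)\to\mathcal F(S')$ that preserves $\succeq$ and fixes $\one$ and $r$.
\item[(B)] If $Y\in\mathcal F(S)$, then $Y-\tau(Y)\one-\du SY S\in\Hs$. Indeed, $Y$ expands in tensor words in $\omega$ and $S$, and words of length at least two consist of series shapes.
\end{itemize}

\paragraph{Elements as random variables.}
Map the non-parallel shapes to the Gaussian family of Lemma~\ref{lem:entries}, and their parallel compositions to Wick products. By~\eqref{autpar} and the Wiener chaos decomposition~\cite{Janson}, this is an isometry onto the centred square-integrable functions of that family. The involution $*$ permutes the Gaussian variables and preserves their law. Thus $\cH$ is the space of centred square-integrable functions that are invariant under this permutation. We write $h\ge-c$ if this inequality holds almost surely. The Hermite expansion gives a third property.
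\begin{itemize}
\item[(C)] A unit vector $G\in\Hs$ is standard normal. If $g(G)$ is centred and square integrable, then $g(G)-\Ex[Gg(G)]\,G\in\Hp$.
\end{itemize}

\subsection{Realizing elements by random matrices}

Call $h$ \emph{finite} if it is a finite combination of $\one$ and shapes, and define $\Mb_h$ by linearity. We say that random matrices $\Ab=\Ab_n\in\cS^n$ \emph{realize} $h\in\hH$ if $|\Ab-\Mb_{h'}|\to\|h-h'\|$ for every finite $h'\in\hH$.

\begin{proposition}\label{prop:real}
Every $h\in\hH$ has a realization. Realizations respect linear combinations, and $\frac1n\du\Ab\Bb\to\du h{h'}$ if $\Ab,\Bb$ realize $h,h'$. The matrix $\Rb$ realizes $r$. If $\Ab$ realizes $h$, then the following hold.
\begin{itemize}
\item[(i)] If $h\succeq0$, then $\dist(\Ab,\{\Yb\succeq\Ob:\Yb\e=\o\})\to0$.
\item[(ii)] If $h\in\cH$ and $h\ge-c$, then $\dist(\Ab,\{\Yb\in\cS^n:\Yb\ge-c\,\Eb/\sqrt n\})\to0$.
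\end{itemize}
\end{proposition}

\begin{proof}
By~\eqref{fock}, every finite element is a polynomial in non-series shapes. Lemma~\ref{lem:product} and~\eqref{norm} give, by induction on its degree,
\[
|\Mb_h\Mb_{h'}-\Mb_{hh'}|\le n^{-1/2}(\log n)^{O(1)}\quad\text{whp}
\]
for finite $h,h'$, where $hh'$ is the operator product. Also $\frac1n\tr\Mb_h=\tau(h)$. So all normalized traces of products converge. In particular, $|\Mb_h|\to\|h\|$. For finite $h\in\hH$, the eigenvalue distribution of $\Mb_h$ converges with all moments to the compactly supported spectral law of $h$.

Given finite $h_k\to h$, the matrices $\Mb_{h_{k(n)}}$ realize $h$ if $k(n)\to\infty$ slowly enough. Linearity follows from the triangle inequality, and convergence of inner products by polarization.

Take $\tilde\varphi$ from Lemma~\ref{lem:basic}(i), and a polynomial $P$ within $\eta$ of $\tilde\varphi$ on $[-2,2]$. Comparing in turn $\Rb$, $\tilde\varphi(\Wb)$, $\tilde\varphi(\Mb_\omega)$, $P(\Mb_\omega)$ and $\Mb_{P(\omega)}$, we get $|\Rb-\Mb_{P(\omega)}|\le3\eta$ whp. Since $\|r-P(\omega)\|\le2\eta$ and $\eta$ is arbitrary, $\Rb$ realizes $r$.

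For (i), let $h'\in\hH$ be finite. The distance from $\Mb_{h'}$ to the semidefinite cone tends to $\|h'_-\|\le\|h-h'\|$. The contraction $\Yb\mapsto\Jb\Yb\Jb$ maps this cone into the set in (i), and it moves $\Mb_{h'}$ by $o(1)$ because of~\eqref{norm}. Now let $h'\to h$.

For (ii), let $h'\in\cH$ be finite. By symmetry and Lemma~\ref{lem:entries}, the expected squared distance from $\Mb_{h'}$ to the set in (ii) is
\[
\tfrac{n-1}n\,\Ex\big(c+\sqrt n\,(\Mb_{h'})_{12}\big)_-^2\ \to\ \Ex(c+h')_-^2\le\|h-h'\|^2.
\]
Apply Markov's inequality and let $h'\to h$.
\end{proof}

\section{The limit problem and its scalar equivalent}\label{sec:solve}

In this section, we solve the problem
\begin{equation}\label{limit}
V(c):=\inf\{\du r{\one+y}:\ y\in\cH,\ \one+y\succeq0,\ y\ge-c\},\qquad c\ge0.
\end{equation}
The function $V$ is convex and nonincreasing, and $V(0)=m$. The idea is that the entrywise constraint forces $y$ to have a component in $\Hp$, which the spectral constraint sees as free semicircular noise.

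The quantities in~\eqref{scalars} are positive and continuous in $t$. Standard Gaussian tail estimates give
\begin{equation}\label{tails}
d_t\sim1/|t|,\quad b_t=o(d_t)\quad(t\to-\infty),\qquad\qquad d_t\sim t,\quad\log b_t\sim t^2/4\quad(t\to\infty).
\end{equation}
In particular, $q_t$ takes every positive value. Fix a unit vector $S_0\in\Hp$. For $c>0$, call $Y\in\mathcal F(S_0)$ \emph{$t$-admissible} if
\[
Y\succeq0,\qquad \|Y\|^2\le1+c^2q_t,\qquad \tau(Y)=1,\qquad \du{S_0}Y\ge c\,b_t.
\]

\begin{lemma}\label{lem:minimax}
For each $t$, the supremum in~\eqref{Psi} equals the minimum of $\du rY$ over the $t$-admissible $Y$, and is $+\infty$ if there is none. Moreover, $\Psi(c)\le m$.
\end{lemma}

\begin{proof}
The first two conditions define a weakly compact convex set. Over this set, the minimum of
\[
\du rY+\theta(1-\tau(Y))+\sigma(c\,b_t-\du{S_0}Y)
\]
is $\theta+c\,b_t\sigma-\sqrt{1+c^2q_t}\,\|(\theta\one-r+\sigma S_0)_+\|$. By (A), this is the expression in~\eqref{Psi}. The minimax theorem proves the first claim. If $c\,b_t\le\frac12$, then $\one+c\,b_tS_0$ is $t$-admissible and has value $m$.
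\end{proof}

\begin{proposition}\label{prop:solve}
$V(c)=\Psi(c)$ for every $c>0$.
\end{proposition}

\begin{proof}
We first show that $V(c)\ge\Psi(c)$. Let $y$ be feasible in~\eqref{limit}. Since $\Psi(c)\le m$, we may assume $y\ne0$. Choose $t$ with $\|y\|^2=c^2q_t$. By~\eqref{decomp}, $y=bS+dG$ with $b,d\ge0$ and unit vectors $S\in\Hp$ and $G\in\Hs$.

View $y$ and $G$ as random variables. The variable $1+y/c$ is nonnegative with mean one, and $G$ is standard normal. Hence
\[
d/c=\Ex\,G(1+y/c)\le t+\Ex\,(G-t)_+(1+y/c)\le t+\sqrt{(1+q_t)\,\Ex(G-t)_+^2}=d_t.
\]
The last equality holds because both inequalities are tight for $y/c=g_t(G)$. Since $b^2+d^2=c^2q_t$, we obtain $b\ge c\,b_t$.

Now view $Y=\one+y$ as an operator. For $\sigma\ge0$ and $\theta\in\R$,
\[
\du rY=\theta+\sigma b-\du{\theta\one-r+\sigma S}Y\ge\theta+c\,b_t\sigma-\sqrt{1+c^2q_t}\,\|(\theta\one-r+\sigma S)_+\|.
\]
By (A), taking the supremum gives $\du rY\ge\Psi(c)$.

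Conversely, let $Y$ be $t$-admissible. We construct a feasible point of~\eqref{limit} with value $\du rY$. Put $b=\du{S_0}Y$ and $d=\|Y-\one-bS_0\|$. Then $b\ge c\,b_t$ and $d\le c\,d_t$. We claim that some scalar function $g$ satisfies
\begin{equation}\label{g}
g\ge-c,\qquad \Ex\,g(G)=0,\qquad \Ex\,Gg(G)=d,\qquad \Ex\,g(G)^2=b^2+d^2.
\end{equation}
The square-integrable functions with the first three properties form a convex set. It contains $(d/d_t)g_t$, whose second moment is at most $b^2+d^2$. It also contains $c(f_\eps-1)$, where $f_\eps$ is the density of $N(d/c,\eps^2)$ with respect to $N(0,1)$ and $0<\eps<1$. The second moment of this function tends to infinity as $\eps\to0$. A convex combination of the two therefore satisfies~\eqref{g}.

Starting from $S_0$, we define unit vectors $S_k\in\Hp$ and $G_k\in\Hs$ recursively. Let $Y_k$ be obtained from $Y$ by substituting $S_k$ for $S_0$. By (A) and (B), and then by (C) and~\eqref{g}, we can write
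\[
Y_k=\one+bS_k+dG_k,\qquad g(G_k)=bS_{k+1}+dG_k,
\]
where $g$ is applied to $G_k$ as a random variable. Each $Y_k$ satisfies $Y_k\succeq0$ and $\du r{Y_k}=\du rY$. The averages $y_K=\frac1K\sum_{k<K}(bS_k+dG_k)$ therefore satisfy
\[
\one+y_K\succeq0,\qquad \du r{\one+y_K}=\du rY,\qquad y_K+\frac bK(S_K-S_0)=\frac1K\sum_{k<K}g(G_k)\ge-c.
\]
The sequence $(y_K)$ is bounded, and both constraint sets are weakly closed. Any weak limit point is feasible and has value $\du rY$. By Lemma~\ref{lem:minimax}, $V(c)\le\Psi(c)$.
\end{proof}

\begin{proposition}\label{prop:shape}
The function $\Psi$ is convex and strictly decreasing, and $\Psi(c)\to a$ as $c\to\infty$. As $c\to0$,
\begin{equation}\label{smallc}
m-\Psi(c)\sim2s\,c\sqrt{\log(1/c)}.
\end{equation}
\end{proposition}

\begin{proof}
If $Y$ is $t$-admissible, then $c\,b_t\le\du{S_0}Y\le2$. For fixed $c$, this bounds $t$ from above by~\eqref{tails}, so $\|Y\|\le C$ for a constant $C$. For $\theta>a$ we obtain
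\[
\du rY\ge\theta-C\|(\theta\one-r)_+\|\ge\theta-C(\theta-a)\,\pi([a,\theta])^{1/2}.
\]
As $\pi$ has no atom at $a$, taking $\theta$ close to $a$ shows that $\Psi(c)>a$.

Next let $0<\eta<1$, and let $f$ be the indicator of $[a,a+\eta]$ divided by its $\pi$-measure. Put $Y=(1-\eta)f(r)+\eta(\one+S_0/2)$ and choose $t$ with $c^2q_t=\|Y\|^2-1$. As $c\to\infty$, we have $t\to-\infty$ and $c\,b_t\to0$ by~\eqref{tails}. So $Y$ is eventually $t$-admissible, and its value is $a+O(\eta)$. Thus $\Psi(c)\to a$. Since $\Psi=V$ is convex and stays above its limit, it is strictly decreasing.

Finally let $c\to0$. The condition $c\,b_t\le2$ gives $d_t\le(2+o(1))\sqrt{\log(1/c)}$. The element $r-m\one$ has norm $s$ and is orthogonal to $\one$ and $S_0$, so $m-\du rY\le s\,c\,d_t$ for every $t$-admissible $Y$. For the reverse estimate choose $t$ with $c\,b_t=\frac14$, so that $d_t\sim2\sqrt{\log(1/c)}$. For small $c$, the element $\one+c\,b_tS_0-c\,d_t(r-m\one)/s$ is $t$-admissible and has value $m-s\,c\,d_t$.
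\end{proof}

We extend $\Psi$ continuously by $\Psi(0)=m$ and $\Psi(\infty)=a$.

\section{From approximate to exact feasibility}\label{sec:round}

Proposition~\ref{prop:real} controls errors only in mean square. Such an error may still have a few large eigenvalues and a few large entries, and correcting one kind can create the other. In this section, we remove both at once.

\subsection{Splitting a small regular error}

The proof of the next lemma treats large and small coordinates of a test vector separately, in the spirit of~\cite{FKS}.

\begin{lemma}\label{lem:split}
Let $\Pb$ be regular with $|\Pb|\to0$, and let $\eps>0$. Then whp $\Pb=\Pb'+\Pb''$ for symmetric matrices with $\|\Pb'\|\le\eps$ and $\max_{i,j}|P''_{ij}|\le\eps/\sqrt n$.
\end{lemma}

\begin{proof}
By~\eqref{conc}, $\Ex|\Pb|^2\to0$. By permutation symmetry, this is the expected squared norm of each row. So by~\eqref{conc} again, whp $\Wb$ lies in the set $\mathcal G$ on which all rows of $\Pb$ have norm at most $\delta_n:=(\Ex|\Pb|^2)^{1/2}+n^{-1/4}$.

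Put $\eta=\eps/5$ and define $\Tb$ by $T_{ij}=\operatorname{sign}(P_{ij})\,(|P_{ij}|-\eta/\sqrt n)_+$. The matrix $\Tb$ is regular, say with Lipschitz constant $L$. On $\mathcal G$, each of its rows has at most $n\delta_n^2/\eta^2$ nonzero entries. Let $\Db=\Tb-\Ex\Tb$. We show that $\|\Db\|\le4\eta$ whp.

Take $\delta$ from Lemma~\ref{lem:basic}(ii), applied to $\Tb$ and $\eta$. Write a unit vector $\u$ as $\u'+\u''$, where $\u'$ keeps the entries of modulus larger than $(\delta n)^{-1/2}$. Then
\[
\u\T\Db\u=(\u')\T\Db\u'+(F-\Ex F),\qquad F:=(\u+\u')\T\Tb\u''.
\]
Since $\|\u'\|_0\le\delta n$, the first term has modulus at most $\eta$ for all $\u$ simultaneously, whp.

For $\Wb,\Wb'\in\mathcal G$, each row of $\Tb(\Wb)-\Tb(\Wb')$ has at most $2n\delta_n^2/\eta^2$ nonzero entries. The Cauchy--Schwarz inequality over these entries, with $\|\u+\u'\|\le2$, gives
\[
|F(\Wb)-F(\Wb')|\le L_n\|\Wb-\Wb'\|_F,\qquad L_n:=\frac{\sqrt8\,L\,\delta_n}{\eta\sqrt\delta}\to0.
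\]
Extend the restriction of $F$ to $\mathcal G$ to an $L_n$-Lipschitz function $\tilde F$ on $\cS^n$. The functions $F$ and $\tilde F$ agree whp, and both have standard deviation $O(n^{-1/2})$. So their means differ by $O(n^{-1/2})$, uniformly in $\u$. For large $n$, inequality~\eqref{conc} gives
\[
\Pr\{\Wb\in\mathcal G,\ |F-\Ex F|>\eta\}\le2\exp\big(-n\eta^2/(16L_n^2)\big).
\]
Since $L_n\to0$, we can take a union bound over a $\frac14$-net of $9^n$ vectors. Hence $\|\Db\|\le4\eta$ whp.

By symmetry, $\Ex\Tb=\zeta\Ib+\zeta'\Eb$ for scalars $\zeta,\zeta'$. From $|\Ex\Tb|\to0$ we get $\zeta\to0$ and $\sqrt n\,\zeta'\to0$. The matrices $\Pb'=\Db+\zeta\Ib$ and $\Pb''=\Pb-\Tb+\zeta'\Eb$ have the required properties.
\end{proof}

\subsection{Dual certificates and primal solutions}

We first apply the lemma to the dual cone.

\begin{proposition}\label{prop:dual}
Let $\kappa\ge0$ and $\theta\in\R$ satisfy $\Psi(c)+\kappa c\ge\theta$ for all $c\ge0$. For every $\eps>0$, whp
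\[
\Rb-(\theta-\eps)\Ib+(\kappa+\eps)\Eb/\sqrt n\in\SPN_n.
\]
\end{proposition}

\begin{proof}
Increasing $\kappa$ slightly, we may assume $\kappa>0$. We claim that $r-\theta\one$ lies in the closure of the convex set
\[
\{z+h:\ z\in\hH,\ z\succeq0,\ h\in\cH,\ h\ge-\kappa\}.
\]
Otherwise there is a nonzero $Y\in\hH$ with $\du{r-\theta\one}Y<\inf\du{z+h}Y$. The infimum is finite, so $Y\succeq0$. As the trace is faithful, we may scale $Y$ to $\one+y$ with $y\in\cH$. Let $-c$ be the essential infimum of the random variable $y$. Testing with $h=\kappa(1_A/\Pr(A)-1)$, where $A$ is a lower level set of $y$, shows that the infimum equals $-\kappa c$. So $c$ is finite and $V(c)+\kappa c<\theta$, contrary to Proposition~\ref{prop:solve} and the hypothesis.

By Proposition~\ref{prop:real}, the distance from $\Rb-\theta\Ib+\kappa\Eb/\sqrt n$ to $\SPN_n$ tends to zero. Put $\eta=\eps/3$ and take $\tilde\Rb$ from Lemma~\ref{lem:basic}(i). Since $\tilde\Rb+\eta\Ib\succeq\Rb$ whp, the distance also tends to zero for the regular matrix
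\[
\Ab=\tilde\Rb-(\theta-\eta)\Ib+\kappa\Eb/\sqrt n.
\]
Let $\Pb$ be $\Ab$ minus its projection onto $\SPN_n$. It is regular and $|\Pb|\to0$. By Lemma~\ref{lem:split}, whp $\Pb+\eta\Ib+\eta\Eb/\sqrt n\in\SPN_n$, and hence $\Ab+\eta\Ib+\eta\Eb/\sqrt n\in\SPN_n$. It remains to use $\Rb+\eta\Ib\succeq\tilde\Rb$.
\end{proof}

Our next result provides the matching primal solutions.

\begin{proposition}\label{prop:primal}
Let $c,\eps>0$. Then whp there is $\Yb\succeq\Ob$ such that $\diag(\Yb)=\e$, $\Yb\e=\o$,
\[
-\frac{c+\eps}{\sqrt n}\le Y_{ij}\le\frac{\log n}{\sqrt n}\quad(i\ne j),\qquad\text{and}\qquad\frac1n\du\Rb\Yb\le\Psi(c)+\eps.
\]
\end{proposition}

\begin{proof}
Let $\eta>0$ be small, and let $y$ be feasible in~\eqref{limit} with value less than $\Psi(c)+\eta$. Put $\mathcal B=\{\Yb\in\cS^n:\Yb\ge-c\,\Eb/\sqrt n\}$. Project a realization of $\one+y$ onto $\{\Yb\succeq\Ob:\Yb\e=\o\}$ and scale it to trace $n$. By Proposition~\ref{prop:real}, the result $\Yb^0$ still realizes $\one+y$, and $\dist(\Yb^0,\mathcal B)\to0$. So there are numbers $\delta_n\to0$ such that whp $\Yb^0$ lies in
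\[
\mathcal K:=\{\Yb\succeq\Ob:\ \Yb\e=\o,\ \tr\Yb=n,\ \dist(\Yb,\mathcal B)\le\delta_n\}.
\]
This set is deterministic, compact, convex and permutation invariant.

We replace $\Yb^0$ by a regular matrix. Take $\tilde\Rb$ from Lemma~\ref{lem:basic}(i), fix $0<\lambda<\eta/\|\one+y\|^2$, and let $\Yb^1$ minimize $\frac1n\du{\tilde\Rb}\Yb+\lambda|\Yb|^2$ over $\mathcal K$. It is the projection of $-\tilde\Rb/(2\lambda)$ onto $\mathcal K$, so it is regular. Comparison with $\Yb^0$ gives $\frac1n\du\Rb{\Yb^1}\le\Psi(c)+4\eta$ whp. By symmetry, the diagonal entries of $\Yb^1$ have mean one and the others have mean $-1/(n-1)$. By~\eqref{conc}, whp all entries are within $O(\sqrt{(\log n)/n})$ of their means.

Define $\Pb$ by $P_{ij}=(-c/\sqrt n-Y^1_{ij})_+$. It is regular and $|\Pb|\le\delta_n$. Split $\Pb=\Pb'+\Pb''$ by Lemma~\ref{lem:split} with tolerance $\eta$, and put
\[
\Yb^2=\Yb^1+\Jb(\Pb'+\eta\Ib)\Jb.
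\]
Then $\Yb^2\succeq\Ob$ and $\Yb^2\e=\o$, and the diagonal entries of $\Yb^2$ lie in $[1-\eta,1+3\eta]$. For any $\Bb\in\cS^n$, the entries of $\Jb\Bb\Jb-\Bb$ have modulus at most $3\|\Bb\|/\sqrt n$. Hence, for $i\ne j$, the entry $Y^2_{ij}$ is within $7\eta/\sqrt n$ of
\[
Y^1_{ij}+P_{ij}=\max\{Y^1_{ij},-c/\sqrt n\}.
\]

It remains to make the diagonal constant. For a diagonal matrix $\Db$ we have $(\Jb\Db\Jb)_{ii}=(1-\frac2n)D_{ii}+\tr\Db/n^2$. So the equations $(\Jb\Db\Jb)_{ii}=1+4\eta-Y^2_{ii}$ have a solution with $0\le D_{ii}\le6\eta$ when $n$ is large. The off-diagonal entries of $\Jb\Db\Jb$ are $O(1/n)$. Put $\Yb=(\Yb^2+\Jb\Db\Jb)/(1+4\eta)$. Since $\|(1+4\eta)\Yb-\Yb^1\|\le8\eta$, the objective changes by $O(\eta)$. Choosing $\eta$ small enough completes the proof.
\end{proof}

\section{Limits of the DNN bounds}\label{sec:main}

We now combine the two propositions, first for the sparse problem and then for the problem without a sparsity constraint.

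\subsection{Convex sparse StQPs}

\begin{theorem}\label{thm:main}
Let $\Rb\succeq\Ob$ satisfy the standing assumption, and let $\Qb$ be given by~\eqref{gen} with $\bar\x\in F_n$. Suppose that $\rho\|\bar\x\|^2\to0$ and $\rho/\sqrt n\to c\in[0,\infty]$. Then, for each $\nu\in\{\nu_-,\nu_2,\nu_1\}$,
\[
\rho\,\nu\to\Psi(c)\qquad\text{and}\qquad\frac{\nu}{\ell_\rho(\Qb)}\to\frac{\Psi(c)}m.
\]
If $c<\infty$, the same holds for $\nu_+$. The limit of the ratio equals one if and only if $c=0$.
\end{theorem}

\begin{proof}
By~\eqref{chain} and Propositions~\ref{prop:opt} and~\ref{prop:shape}, it suffices to bound $\rho\,\nu_-$ from below, and $\rho\,\nu_1$ or $\rho\,\nu_+$ from above.

\emph{Lower bound.} Let $\Xb$ be feasible for $\nu_-$. Since $\Xb\succeq\Ob$ and $\e\T\Xb\e=1$, we have $\|\Xb\e\|^2\le\tr\Xb$. Also $\|\bar\x\|^2=o(\tr\Xb)$. Therefore, uniformly in $\Xb$,
\[
\du\Qb\Xb=\du\Rb\Xb-2\bar\x\T\Rb\Xb\e+\bar\x\T\Rb\bar\x=\du\Rb\Xb+o(\tr\Xb).
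\]
Suppose that $c<c'<\infty$. Let $-\kappa$ be a subgradient of $\Psi$ at $c'$, and put $\theta=\Psi(c')+\kappa c'$. For large $n$ we have $1/\sqrt n\le c'\tr\Xb$. Proposition~\ref{prop:dual} then gives, whp,
\[
\du\Rb\Xb\ge(\theta-\eps)\tr\Xb-(\kappa+\eps)/\sqrt n\ge\big(\Psi(c')-\eps(1+c')\big)\tr\Xb.
\]
As $\Psi(c')>0$ and $\tr\Xb\ge1/\rho$, letting $\eps\to0$ and $c'\to c$ gives $\rho\,\nu_-\ge\Psi(c)-o(1)$. If $c=\infty$, the same conclusion follows from $\du\Rb\Xb\ge(a-o(1))\tr\Xb$ and $\nu_-\ge0$.

\emph{Upper bound.} For $c=0$, use Proposition~\ref{prop:opt}(i). Otherwise let $0<c'<c'+\eps<c$, and take $\Yb$ from Proposition~\ref{prop:primal} with parameters $c'$ and $\eps$. Put $p=\rho/n$, so that $p\to0$, and define
\[
\u=p\,\e,\qquad \Ub=p^2\Eb+p(1-p)\Yb,\qquad \x=\u/\rho,\qquad \Zb=\Ub/\rho,\qquad \Xb=\Ub/\rho^2.
\]
All equations of (D1B) hold. The lifted matrix is positive semidefinite because $\Ub-\u\u\T\succeq\Ob$. For large $n$ we have $-p\le Y_{ij}\le1$, so $\Ob\le\Ub\le p\Eb$. The left side of each inequality of (D1B) is a nonnegative multiple of $\Ub$, of $p\Eb-\Ub$, or of $(1-2p)\Eb+\Ub$. So the point is feasible. Since $\Yb\e=\o$,
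\[
\rho\du\Qb\Xb=\frac{1-p}n\du\Rb\Yb+\rho\,(\e/n-\bar\x)\T\Rb(\e/n-\bar\x)\le\Psi(c')+\eps+o(1).
\]
Now let $\eps\to0$ and $c'\to c$.

\emph{Cuts.} Let $0<c<\infty$ and $|T|\le\sqrt n/\log^2n$. For large $n$ we have $U_{ij}\le2p(\log n)/\sqrt n$ for $i\ne j$. Hence $\sum_{j\in T\setminus\{i\}}U_{ij}\le p$, and also $p|T|\le1$. Draw a subset of $T$ as follows: $\{i,j\}$ with probability $U_{ij}$, $\{i\}$ with probability $p-\sum_{j\in T\setminus\{i\}}U_{ij}$, and the empty set otherwise. Complete it to a set of $\rho$ indices using indices outside $T$, and put weight $1/\rho$ on each. This is a random feasible pair whose first and second moments on $T$ agree with the point constructed above. That point therefore satisfies every cut on $T$.
\end{proof}

\begin{example}
Let $\pi$ be uniform on $[0,3]$, as in~\cite{BPQY24}. Let the entries of $\bar\x$ be $O(1/n)$ and let $\rho=o(n)$. Here $m=3/2$, $s=\sqrt3/2$ and $a=0$. The law $\pi_\sigma$ in~\eqref{Psi} is determined by its Cauchy transform $\Gamma(z)$, which solves
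\[
\Gamma=\frac13\log\frac{z-\sigma^2\Gamma}{z-3-\sigma^2\Gamma}\,.
\]
The limiting relative gap $1-\frac23\Psi(c)$ increases strictly from zero to one. By~\eqref{smallc}, it behaves like $\frac2{\sqrt3}\,c\sqrt{\log(1/c)}$ for small $c$. In particular, the probability that either relaxation is exact tends to zero whenever $\rho/\sqrt n$ stays away from zero.
\end{example}

\subsection{Exceptional matrices and nonconvex StQPs}

We now drop the assumption $\Rb\succeq\Ob$. Let $\mu(\Rb):=\min\{\du\Rb\Xb:\Xb\in\cD_n,\ \du\Eb\Xb=1\}$ be the usual DNN bound on $\ell_n(\Rb)$. For $\kappa>0$, put
\[
\theta^*(\kappa):=\min_{c\ge0}\{\Psi(c)+\kappa c\}.
\]
By Proposition~\ref{prop:shape}, the minimum is attained at some $c>0$, and $a<\theta^*(\kappa)<m$.

\begin{theorem}\label{thm:spn}
Let $\Rb$ satisfy the standing assumption.
\begin{itemize}
\item[(i)] Let $\kappa>0$. The matrix $\Ab=\Rb-\theta\Ib+\kappa\Eb/\sqrt n$ lies in $\SPN_n$ whp if $\theta<\theta^*(\kappa)$. It is exceptional whp if $\theta^*(\kappa)<\theta<m$.
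\item[(ii)] If $a<0<m$, then
\[
\sqrt n\,\mu(\Rb)\to\min_{c>0}\frac{\Psi(c)}c<0,\qquad\text{whereas}\qquad\ell_n(\Rb)=O(1/n)\ \text{ whp}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $\Yb$ from Proposition~\ref{prop:primal} and put $\Xb=\Eb/n^2+\Yb/((c+\eps)n^{3/2})$. Then $\Xb\in\cD_n$ and $\du\Eb\Xb=1$. For any fixed $\theta$ and $\kappa$,
\begin{equation}\label{test}
\sqrt n\,\du{\Rb-\theta\Ib+\kappa\Eb/\sqrt n}\Xb\le\frac{\Psi(c)+\eps-\theta}{c+\eps}+\kappa+o(1).
\end{equation}

(i) Let $\theta<\theta^*(\kappa)$. The function $\theta^*$ is concave, hence continuous, so $\theta+\eps\le\theta^*(\kappa-\eps)$ for small $\eps$. Proposition~\ref{prop:dual} gives $\Ab\in\SPN_n$ whp. If $\theta>\theta^*(\kappa)$, the right side of~\eqref{test} is negative for the minimizing $c$, small $\eps$ and large $n$. So $\Ab\notin\SPN_n$ whp. If $\theta<m$, Proposition~\ref{prop:opt}(ii), applied to $\Rb-\theta\Ib$, gives $\ell_n(\Ab)\ge\kappa/\sqrt n-C/n>0$ whp. So $\Ab$ is copositive.

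(ii) By Proposition~\ref{prop:shape}, the minimum exists and is negative; call it $-\kappa_0$. The upper bound on $\mu(\Rb)$ is~\eqref{test} with $\theta=\kappa=0$. For $\kappa>\kappa_0$ we have $\Psi(c)+\kappa c>0$ for all $c\ge0$, so $\theta^*(\kappa)>0$. By (i), whp $\Rb+\kappa\Eb/\sqrt n\in\SPN_n$, and hence $\sqrt n\,\mu(\Rb)\ge-\kappa$. The estimate of $\ell_n(\Rb)$ is Proposition~\ref{prop:opt}(ii).
\end{proof}

\begin{remark}
The second instance generator of~\cite{BPQY24} needs an exceptional matrix, which is built there around a $5\times5$ Horn block. Theorem~\ref{thm:spn}(i) supplies dense random matrices that are exceptional whp, without an embedded block.
\end{remark}

\section{Discussion and outlook}\label{sec:concl}

On orthogonally invariant convex instances with $\rho=o(n)$, the quality of the DNN bounds is governed by the ratio $\rho/\sqrt n$, through formula~\eqref{Psi}. To first order, the binary variables contribute only the inequality $\tr\Xb\ge1/\rho$. This agrees with the near equality of the two bounds observed in~\cite{BPQY24}. In those experiments, $\rho/\sqrt n$ lies between $0.4$ and $4$, and Theorem~\ref{thm:main} shows that exactness does not persist at such ratios. There is no conflict with the computations, since the limit of $\ell_\rho(\Qb)$ requires $(\rho/n)\log(n/\rho)$ to be small, which it is not for $n\le50$.

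Several questions remain open. Our proof gives no rate of convergence. Theorem~\ref{thm:main} does not cover $\rho$ proportional to $n$, nor the two nonconvex instance families of~\cite{BPQY24}. For $\rho=o(\sqrt n)$, it shows that the relative gap vanishes but does not decide whether the gap is zero. Finally, since local cuts leave the limit unchanged, it would be useful to know the analogue of $\Psi$ for the next level of the moment hierarchy.

\begin{thebibliography}{99}\small

\bibitem{AMP} K.~Ahn, D.~Medarametla, and A.~Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.

\bibitem{BKW} A.~S. Bandeira, D.~Kunisky, and A.~S. Wein. Average-case integrality gap for non-negative principal component analysis. arXiv:2012.02243, 2020.

\bibitem{BPQY23} I.~Bomze, B.~Peng, Y.~Qiu, and E.~A. Y{\i}ld{\i}r{\i}m. On tractable convex relaxations of standard quadratic optimization problems under sparsity constraints. arXiv:2310.04340, 2023.

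\bibitem{BPQY24} I.~Bomze, B.~Peng, Y.~Qiu, and E.~A. Y{\i}ld{\i}r{\i}m. Tighter yet more tractable relaxations and nontrivial instance generation for sparse standard quadratic optimization. arXiv:2406.01239, 2024.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Chen} X.~Chen. Exactness of the DNN relaxation for random standard quadratic programs. arXiv:2605.11456, 2026.

\bibitem{CS} X.~Cheng and A.~Singer. The spectrum of random inner-product kernel matrices. \emph{Random Matrices: Theory and Applications}, 2(4), 2013.

\bibitem{FKS} J.~Friedman, J.~Kahn, and E.~Szemer\'edi. On the second eigenvalue in random regular graphs. In \emph{Proc. STOC}, 1989.

\bibitem{GJJPR} M.~Ghosh, F.~G. Jeronimo, C.~Jones, A.~Potechin, and G.~Rajendran. Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes. In \emph{Proc. FOCS}, 2020.

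\bibitem{GY} Y.~G. G\"okmen and E.~A. Y{\i}ld{\i}r{\i}m. On standard quadratic programs with exact and inexact doubly nonnegative relaxations. \emph{Mathematical Programming}, 193, 2022.

\bibitem{HWX} B.~Hajek, Y.~Wu, and J.~Xu. Semidefinite programs for exact recovery of a hidden community. In \emph{Proc. COLT}, 2016.

\bibitem{HNTW} D.~Hou, T.~P.~D. Nguyen, K.-C. Toh, and G.~Wang. Sparsity-cone SDP relaxations and applications to variable fixing for sparse quadratic programs. arXiv:2606.22894, 2026.

\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{JP} C.~Jones and L.~Pesenti. Fourier analysis of iterative algorithms. In \emph{Proc. ICALP}, 2025.

\bibitem{KNV} R.~Krauthgamer, B.~Nadler, and D.~Vilenchik. Do semidefinite relaxations solve sparse PCA up to the information limit? \emph{Annals of Statistics}, 43(3), 2015.

\bibitem{MP} J.~Ma and L.~Ping. Orthogonal AMP. \emph{IEEE Access}, 5, 2017.

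\bibitem{Male} C.~Male. Traffic distributions and independence: permutation invariant random matrices and the three notions of independence. \emph{Memoirs of the American Mathematical Society}, 267, 2020.

\bibitem{SW} R.~Speicher and A.~Wendel. Entrywise application of non-linear functions on orthogonally invariant matrices. Preprint, 2024.

\bibitem{VDN} D.~V. Voiculescu, K.~J. Dykema, and A.~Nica. \emph{Free Random Variables}. American Mathematical Society, 1992.

\bibitem{WZ} A.~Wiegele and S.~Zhao. Tight SDP relaxations for cardinality-constrained problems. arXiv:2107.11338, 2021.

\end{thebibliography}
\end{document}
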